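# Optimal Approximation Ratios for Joint Caching and Recommendations with Nonnegative Quality Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming platform that operates its own caches can choose jointly what to store and what to recommend. Tsigkari and Spyropoulos formulated this task as the maximization of a metric of streaming experience (MoSE). They gave approximation ratios of $1/2$ for equal-sized contents and $(1-1/e)/2$ for arbitrary sizes. We improve both bounds, assuming that the streaming and recommendation quality scores are nonnegative. For arbitrary sizes, capacities and numbers of caches, we achieve $1-1/e-\varepsilon$ in expectation, in polynomial time for every fixed $\varepsilon>0$. For equal sizes, suppose that each cache can hold one recommendation list and that users follow recommendations with probability at least $\alpha$. Then a deterministic algorithm achieves $1-\frac{1}{e(1+\alpha)}$. Improving either constant is NP-hard, the second for every fixed $\alpha$. We also prove that, unless P = NP, the first result does not extend to signed scores, even if the best value with empty caches is zero.

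**Index Terms:** caching, recommendation systems, approximation algorithms, hardness of approximation.

## I. Introduction

### A. Motivation

A recommendation is worth more to a user when the content is both interesting and available from a nearby cache. The value of caching a content therefore depends on what is recommended, and conversely. Tsigkari and Spyropoulos [1] captured this dependence with the MoSE, a weighted sum of streaming quality (SQ) and recommendation quality (RQ). They showed that optimizing the recommendations leaves a monotone submodular function of the cached contents. From greedy algorithms they derived the ratios $1/2$ for equal sizes and $(1-1/e)/2\approx0.316$ for arbitrary sizes.

General methods already improve these numbers. With equal sizes the capacities form a matroid, so the continuous greedy algorithm gives $1-1/e$ [2]. With arbitrary sizes, one can run continuous greedy over whole cache fillings, using Sviridenko's knapsack algorithm [4] as an approximate subroutine. This gives $1-e^{-(1-1/e)}-\varepsilon\approx0.469$. These are the best bounds we can extract from published results for an unbounded number of caches, and we take them as our benchmark.

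Two questions remain. Must arbitrary sizes cost a second loss, on top of the loss from overlapping caches? And is $1-1/e$ the right answer for equal sizes when most requests come from recommendations? For nonnegative scores, and for the second question caches that can hold one list, both answers are negative.

### B. Our approach and contributions

The part of the MoSE that is hard to optimize comes together with a part that is obtained for free. We charge approximation losses to the free part. Throughout, scores are nonnegative and $\alpha$ is a lower bound on the probability that a user follows the recommendations. The *list condition* says that each cache accessible to a user can hold any one recommendation list of that user.

- **Equal sizes.** Under the list condition, a deterministic algorithm achieves $1-\frac1{e(1+\alpha)}$ (Theorem 1). This exceeds $0.795$ at $\alpha=0.8$, the average reported for Netflix [5]. The same ratio is approached for unequal contents that are small relative to the caches.
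- **Arbitrary sizes.** Our main result is an expected ratio of $1-1/e-\varepsilon$ for every fixed $\varepsilon>0$ (Theorem 2). It places no restriction on sizes, capacities, list lengths or topology, and it respects all capacities exactly. Under the list condition, the ratio increases by $\frac{\alpha}{e^2(1+\alpha)}$.
- **Hardness.** For every fixed $\alpha$ and list length, beating $1-\frac1{e(1+\alpha)}$ by a constant is NP-hard (Theorem 3). In particular, $1-1/e$ is optimal over all instances. Theorem 4 shows that the size restriction in Theorem 1 and the sign restriction in Theorem 2 cannot be dropped.

## II. Problem Setup

### A. Caching network

We use the model of [1]. The catalogue $\mathcal K$ has $n$ contents of sizes $\sigma_i>0$. There are $C$ caches with capacities $\mathcal C_j$, and a server that stores everything.

**Definition 1 (Placement).** A placement is a tuple $P=(P_1,\dots,P_C)$ of subsets of $\mathcal K$, also viewed as a set of (content, cache) pairs. It is *feasible* if $\sum_{i\in P_j}\sigma_i\le\mathcal C_j$ for all $j$. It is *maximal* if it is feasible and no cache can accept another content.

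User $u\in\mathcal U$ receives quality $s_{u0}$ from the server, and $s_{uj}>s_{u0}$ from each accessible cache $j$. Let $d_{uj}=s_{uj}-s_{u0}$ for accessible caches and $d_{uj}=0$ for the others. Set
$$d_u^*=\max_j d_{uj},\qquad d_u(P,i)=\max\big(\{0\}\cup\{d_{uj}:i\in P_j\}\big).$$

### B. Recommendations and user model

User $u$ is shown a list $Y_u$ of $N_u$ contents, where $1\le N_u\le n$. With probability $\alpha_u$ she requests a uniformly random member of the list. Otherwise she requests content $i$ with probability $p_{ui}$. Recommending $i$ earns the RQ score $w_{ui}=\beta_u\varphi(r_{ui})$, where $r_{ui}\in[0,1]$ is a utility, $\varphi$ is nondecreasing and $\beta_u>0$. We write $a_u=\alpha_u/N_u$ and $\alpha=\min_u\alpha_u$.

**Definition 2 (List condition).** The list condition holds if, for every user $u$, any $N_u$ contents fit in each cache accessible to $u$.

### C. Metric of streaming experience

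Let $V_{ui}(P)=w_{ui}+a_ud_u(P,i)$ and $s_0=\sum_us_{u0}$. The MoSE of [1] equals
$$f(P,Y)=s_0+D(P)+\sum_u\sum_{i\in Y_u}V_{ui}(P),\qquad D(P)=\sum_u(1-\alpha_u)\sum_ip_{ui}\,d_u(P,i).$$
All numerical inputs are rational. **Unless stated otherwise, we assume $s_{u0}\ge0$ and $w_{ui}\ge0$.**

*Remark 1.* A multiplicative guarantee needs some sign condition, since no solution attains half of a negative optimum. If the scores $w_{ui}$ are finite but signed, as with $\varphi=\log$ on positive utilities, subtracting $\min_iw_{ui}$ from the scores of each user changes $f$ by a constant. Our guarantees then apply to $f-\sum_uN_u\min_iw_{ui}$. They do not cover scores equal to $-\infty$.

## III. Problem Formulation and Analysis

**MoSE problem.** Maximize $f(P,Y)$ over feasible placements $P$ and lists with $|Y_u|=N_u$.

As observed in [1], the best list for a given $P$ consists of the $N_u$ contents with the largest values $V_{ui}(P)$. Let $R_u(P)$ be the sum of these values. It remains to maximize the monotone function
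$$f^*(P)=s_0+D(P)+\sum_uR_u(P).$$
We fix an optimal placement $O$ that is maximal, and write $\mathrm{OPT}=f^*(O)$.

### A. Intuition on the joint problem

Take a user with $N_u=\alpha_u=1$, $s_{u0}=0$, and one cache of quality 1. She scores the contents she likes with 1 and the others with 0. Her value is 2 if a liked content is cached and 1 otherwise. With many such users, filling even one cache is a maximum coverage problem. This is why the general approach loses twice: once inside each cache, and once in coordinating the caches.

However, this user contributes 1 even when the cache is empty. If all her scores were 0, that contribution would vanish, but any cached content would then serve her equally well. Lemma 4 below shows that this tradeoff holds in general. Up to a small error, the loss inside all caches together is at most $1/e$ times the value with empty caches.

**Table I. Guarantees for nonnegative scores and an unbounded number of caches**

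| Method | Equal sizes | Arbitrary sizes |
|---|---|---|
| Greedy [1] | $1/2$ | $\approx0.316$ |
| General methods [2], [4] | $1-1/e$ | $\approx0.469$ |
| This work | $1-1/e$ shown tight | $1-1/e-\varepsilon$ (tight) |
| This work, list condition | $1-\frac1{e(1+\alpha)}$ (tight) | $1-\frac1e+\frac{\alpha}{e^2(1+\alpha)}-\varepsilon$ |

### B. Towards efficient algorithms

#### 1) Decomposition into levels

For a level $t\ge0$, define
$$A_{ut}(P)=\{i:V_{ui}(P)>t\},\qquad E_{ujt}=\{i:w_{ui}+a_ud_{uj}>t\}.$$
Since the values $V_{ui}$ are nonnegative,
$$R_u(P)=\int_0^\infty\min\{N_u,|A_{ut}(P)|\}\,dt,\qquad A_{ut}(P)=A_{ut}(\emptyset)\cup\bigcup_j(P_j\cap E_{ujt}).\tag{1}$$
Let $g_{ut}(P)=\min\{N_u,|A_{ut}(P)|\}-\min\{N_u,|A_{ut}(\emptyset)|\}$. We use two gain functions:
$$G(P)=D(P)+\sum_u\int_0^\infty g_{ut}(P)\,dt,\qquad G^\circ(P)=D(P)+\sum_u\int_{a_ud_u^*}^\infty g_{ut}(P)\,dt.$$
The first satisfies $f^*=f^*(\emptyset)+G$. The second omits the levels that the list condition provides for free.

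**Lemma 1.** Both $G$ and $G^\circ$ are nonnegative combinations, computable in polynomial time, of functions of the form
$$P\mapsto\min\Big\{m,\Big|\bigcup_j(P_j\cap E_j)\Big|\Big\},\tag{2}$$
where $m\ge1$ is an integer and $E_j\subseteq\mathcal K$. In particular, they are monotone and submodular.

*Proof.* By (1), $g_{ut}$ is either zero or of the form (2), with $m=N_u-|A_{ut}(\emptyset)|$ and $E_j=E_{ujt}\setminus A_{ut}(\emptyset)$. Also, $d_u(P,i)$ is the integral over $t\ge0$ of (2) with $m=1$, where $E_j=\{i\}$ if $d_{uj}>t$ and $E_j=\emptyset$ otherwise. Each integrand changes at no more than $n(C+1)$ values of $t$.

Function (2) is the rank function of a matroid on the pairs $(i,j)$ with $i\in E_j$. Its independent sets have at most $m$ pairs in total and at most one pair per content. ∎

**Lemma 2 (Free part of the objective).** Assume the list condition, and let
$$B=s_0+\sum_u\Big(\alpha_ud_u^*+\int_{a_ud_u^*}^\infty\min\{N_u,|A_{ut}(\emptyset)|\}\,dt\Big).$$
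Then $f^*(P)=B+G^\circ(P)$ for every maximal $P$, and $O$ maximizes $G^\circ$ over feasible placements. Moreover,
$$G^\circ(O)-D(O)\le B,\qquad B\ge\frac{\alpha}{1+\alpha}\mathrm{OPT}.$$

*Proof.* Let $P$ be maximal and $0\le t<a_ud_u^*$. The best cache of $u$ holds at least $N_u$ contents, and each has $V_{ui}(P)\ge a_ud_u^*>t$. These levels therefore contribute exactly $N_ua_ud_u^*=\alpha_ud_u^*$ to (1). This proves the identity. Every feasible placement extends to a maximal one, so $O$ maximizes $G^\circ$.

Caching raises each $V_{ui}$ by at most $a_ud_u^*$. Hence
$$G^\circ(O)-D(O)\le\sum_u\big(R_u(O)-R_u(\emptyset)\big)\le\sum_u\alpha_ud_u^*\le B.$$
Since $D(O)\le\sum_u(1-\alpha_u)d_u^*$, we also have $G^\circ(O)\le\sum_ud_u^*$. Thus $\alpha(\mathrm{OPT}-B)=\alpha G^\circ(O)\le B$. ∎

#### 2) Rounding tools

For a set function $h$, let $\mathcal Mh(x)$ be its expected value when each element is included independently, with probabilities given by $x$. For functions of the form (2), this is computed exactly by dynamic programming over the contents. Let $\gamma_m=m^me^{-m}/m!$. We use three known facts.

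- **(F1)** If $Z$ is a sum of independent Bernoulli variables, then $\mathbb E\min\{m,Z\}\ge(1-\gamma_m)\min\{m,\mathbb EZ\}$ [9], [10].
- **(F2)** If $h$ is a matroid rank function, $y$ lies in the matroid polytope and $y\le x\le\mathbf 1$, then $\mathcal Mh(x)\ge(1-1/e)\|y\|_1$ [3].
- **(F3)** If $h$ is submodular, then $\mathcal Mh$ is convex along every direction $\mathbf e_i/\sigma_i-\mathbf e_{i'}/\sigma_{i'}$. *Pipage rounding* [3], [11] repeatedly moves two fractional coordinates of one cache along this direction, to the better endpoint. It preserves each cache's load and all integral coordinates, does not decrease $\mathcal Mh$, and leaves at most one fractional coordinate per cache.

Note that $\gamma_1=1/e$, and that $\gamma_m\le1/\sqrt{2\pi m}$ by Stirling's bound. The inequalities $(1+1/m)^m<e<(1+1/m)^{m+1}$ show that $\gamma_m$ decreases and $m\gamma_m$ increases.

#### 3) Inner algorithm: filling one cache

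Fix an integer $k\ge3$. Consider an objective given explicitly as
$$h(S)=\sum_{i\in S}\pi_i+\sum_rc_r\min\{m_r,|S\cap E_r|\},\qquad S\subseteq\mathcal K,\tag{3}$$
with $\pi_i,c_r\ge0$ and integers $m_r\ge1$.

**Definition 3 (Discounted value).** Term $r$ is *saturated* if $|\mathcal K\setminus E_r|+m_r\le k$. Let $\theta_r=1$ for saturated terms, and $\theta_r=1-\gamma_{m_r}$ for the others. If $|S|\le k$, set $\widehat h(S)=h(S)$. If $|S|>k$, define $\widehat h(S)$ by (3) with each $c_r$ replaced by $\theta_rc_r$.

A saturated term attains its maximum on every set of $k$ contents. The next algorithm combines partial enumeration [4] with pipage rounding, and it avoids discounting both the linear part and the saturated terms.

**Algorithm 1: Inner algorithm for cache $j$**

1. Make every set of at most $k$ contents that fits in cache $j$ a candidate.
2. Round each $\theta_r$ down to a rational $\theta_r'\ge(1-1/k)\theta_r$.
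3. For each set $H$ from step 1 with $|H|=k$:
   - Maximize $L(x)=\sum_i\pi_ix_i+\sum_r\theta'_rc_r\min\{m_r,\sum_{i\in E_r}x_i\}$ by linear programming, over $x\in[0,1]^{\mathcal K}$ with $\sum_i\sigma_ix_i\le\mathcal C_j$. Fix $x_i=1$ on $H$, and fix $x_i=0$ whenever $h(H\cup\{i\})-h(H)>h(H)/k$.
   - Apply pipage rounding for $h$. Add the set of coordinates equal to 1 as a candidate.
4. Return the candidate with the largest value of $h$.

**Lemma 3.** The output $S$ fits in cache $j$, and $h(S)\ge(1-2/k)\,\widehat h(S^*)$ for every $S^*$ that fits in cache $j$.

*Proof.* All candidates fit. If $|S^*|\le k$, then $S^*$ is itself a candidate.

Otherwise, build $H\subseteq S^*$ in $k$ greedy steps, each adding the element of $S^*$ with the largest marginal value. By submodularity, every $i\in S^*\setminus H$ has marginal value at most $h(H)/k$ over $H$. So the indicator of $S^*$ is feasible in the program for $H$, and its optimum $x$ satisfies $L(x)\ge(1-1/k)\widehat h(S^*)$.

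Every set sampled from $x$ contains $H$, so each saturated term attains its maximum. Applying (F1) to the other terms gives $\mathcal Mh(x)\ge L(x)$.

Let $S'\supseteq H$ be the resulting candidate. If no fractional coordinate remains, then $h(S')\ge L(x)$. If coordinate $i$ remains fractional, it was not fixed to zero, and
$$L(x)\le h(S'\cup\{i\})\le h(S')+h(H)/k\le(1+1/k)\,h(S').$$
The claim follows from $(k-1)/(k+1)\ge1-2/k$. ∎

#### 4) The total loss over all caches

Let $\Gamma\in\{G,G^\circ\}$, and let $Q$ be any placement, feasible or not. Write $h_{Q,j}(S)$ for the increase in $\Gamma$ when $S$ is added to $Q_j$. By (1),
$$h_{Q,j}(S)=\sum_{i\in S}\sum_u(1-\alpha_u)p_{ui}\big(d_{uj}-d_u(Q,i)\big)^++\sum_u\int\min\big\{m_{ut},|S\cap(E_{ujt}\setminus A_{ut}(Q))|\big\}\,dt.\tag{4}$$
Here $m_{ut}=(N_u-|A_{ut}(Q)|)^+$, and the integrals have the same ranges as in $\Gamma$. After omitting the zero terms, (4) has the form (3) with polynomially many terms. We define $\widehat h_{Q,j}$ from this representation.

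The next lemma is the main step of the analysis.

**Lemma 4.** For every placement $Q$,
$$\sum_j\widehat h_{Q,j}(O_j)\ge\Gamma(O)-\Gamma(Q)-\Lambda,$$
where

- (a) $\Lambda=f^*(\emptyset)/e+\gamma_k\mathrm{OPT}$ if $\Gamma=G$;
- (b) $\Lambda=B/e$ if $\Gamma=G^\circ$ and the list condition holds.

*Proof.* The linear parts of (4) are not discounted, and their sum is at least $D(O)-D(Q)$.

Fix a user $u$ and a level $t$. Write
$$N=N_u,\quad A=A_{ut}(Q),\quad m=m_{ut},\quad x_j=|O_j\cap(E_{ujt}\setminus A)|,\quad y=g_{ut}(O)-g_{ut}(Q).$$
Let $\Psi\ge0$ be the contribution of $(u,t)$ to the left-hand side. It is the sum over $j$ of the terms $\min\{m,x_j\}$, some of them multiplied by $1-\gamma_m$. We must show that the deficits $(y-\Psi)^+$, integrated over $t$ and summed over $u$, total at most $\Lambda$.

There is no deficit if $y\le0$, so suppose $y>0$. Then $m=N-|A|\ge y$ and $y+|A|=\min\{N,|A_{ut}(O)|\}$. Since $A_{ut}(\emptyset)\subseteq A$, equation (1) gives
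$$\Big|\bigcup_jO_j\cap(E_{ujt}\setminus A)\Big|=|A_{ut}(O)\setminus A|\ge y.\tag{5}$$
Hence $\sum_j\min\{m,x_j\}\ge y$, and
$$y-\Psi\le\gamma_my.\tag{6}$$

For (b), note that $\gamma_my\le g_{ut}(O)/e$. The total deficit is then at most $(G^\circ(O)-D(O))/e\le B/e$, by Lemma 2.

For (a), we distinguish users by the length of their lists.

*Case $N>k$.* Using $m\gamma_m\le N\gamma_N$ and $y\le m$,
$$\gamma_my\le\gamma_N\frac{(m+|A|)\,y}{m}\le\gamma_N(y+|A|)\le\gamma_k\min\{N,|A_{ut}(O)|\}.$$
By (6) and (1), the deficit of $u$ integrates to at most $\gamma_kR_u(O)$.

*Case $N\le k$.* Only the caches in $J=\{j:|O_j|>k\}$ can be discounted, so assume $J\ne\emptyset$. Choose $j^*\in J$ maximizing $d_{uj}$, and put $t^*=a_ud_{uj^*}$.

If $t<t^*$, nonnegativity of the scores gives $E_{uj^*t}=\mathcal K$. The term of cache $j^*$ then has the set $\mathcal K\setminus A$, and it is saturated because $|A|+m=N\le k$. Moreover, $x_{j^*}\ge k-|A|\ge m$. Thus $\Psi\ge m\ge y$, and there is no deficit.

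If $t\ge t^*$, let $Z=\bigcup_{j\in J}O_j\cap(E_{ujt}\setminus A)$ and $z=\min\{m,|Z|\}$. The caches in $J$ contribute at least $(1-1/e)z$ to $\Psi$. By (5), $z+\sum_{j\notin J}\min\{m,x_j\}\ge y$. Therefore $y-\Psi\le z/e$. Every $i\in Z$ has $w_{ui}>t-t^*$, so $Z\subseteq A_{u,t-t^*}(\emptyset)$. The deficit of $u$ thus integrates to at most
$$\frac1e\int_{t^*}^\infty\min\{N,|A_{u,t-t^*}(\emptyset)|\}\,dt=\frac{R_u(\emptyset)}e.$$

Summing over users proves (a), because $\sum_uR_u(\emptyset)\le f^*(\emptyset)$ and $\sum_uR_u(O)\le\mathrm{OPT}$. ∎

### C. Algorithms and guarantees

#### 1) Equal-sized contents and large caches

For equal sizes, normalize to $\sigma_i=1$, round the capacities down to integers, and set $\delta=0$. Otherwise, let $\delta\le1$ satisfy $\sigma_i\le\delta\,\mathcal C_j$ for all $i,j$. We apply the relax-and-round method of [3] to $G^\circ$.

**Algorithm 2: Equal sizes or large caches**

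1. In the representation of $G^\circ$ from Lemma 1, replace each function (2) by $\min\{m,\sum_i\min\{1,\sum_{j:i\in E_j}x_{ij}\}\}$. Call the result $L^\circ(x)$.
2. Maximize $L^\circ$ by linear programming, subject to $0\le x_{ij}\le1$ and $\sum_i\sigma_ix_{ij}\le(1-\delta)\mathcal C_j$.
3. Apply pipage rounding for $G^\circ$, and round the remaining fractional coordinates up.
4. Extend the result to a maximal placement $P$. Return it with its best lists.

**Theorem 1 (Homogeneous sizes or large caches).** Assume nonnegative scores and the list condition. Algorithm 2 runs in deterministic polynomial time and returns a feasible placement with
$$f^*(P)\ge\frac{\alpha+(1-\delta)(1-1/e)}{1+\alpha}\,\mathrm{OPT}.$$
For equal sizes, this ratio is $1-\frac1{e(1+\alpha)}$.

*Proof.* Step 3 rounds up at most one coordinate per cache. With unit sizes, the load becomes the ceiling of the fractional load, which is at most the integer $\mathcal C_j$. Otherwise, the load grows by at most $\delta\,\mathcal C_j$. So $P$ is feasible.

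The function $L^\circ$ is concave, vanishes at 0, and agrees with $G^\circ$ at integral points. Scaling the indicator of $O$ by $1-\delta$ shows that the optimum $x$ has $L^\circ(x)\ge(1-\delta)G^\circ(O)$.

Each expression in step 1 is the maximum of $\|y\|_1$ over $y\le x$ in the polytope of the matroid from Lemma 1. By (F2) and (F3), $G^\circ(P)\ge\rho\,G^\circ(O)$, where $\rho=(1-\delta)(1-1/e)$. Lemma 2 now gives
$$f^*(P)\ge B+\rho(\mathrm{OPT}-B)\ge\Big(\rho+\frac{(1-\rho)\alpha}{1+\alpha}\Big)\mathrm{OPT}=\frac{\alpha+\rho}{1+\alpha}\,\mathrm{OPT}.\qquad∎$$

#### 2) Contents of arbitrary sizes

We run a discrete version of continuous greedy [2] over cache fillings. Given $\varepsilon\in(0,1)$, set
$$\eta=\varepsilon/4,\qquad k=\lceil\eta^{-2}\rceil,\qquad T=\lceil C/\eta\rceil,\qquad M=\lceil nC^2/\eta^2\rceil.$$
Then $2/k\le\eta$ and $\gamma_k\le\eta$.

Round $\tau$ selects one set $S_j^\tau$ for each cache $j$. Let $Q^\tau$ be the random placement in which each set $S_j^r$ with $r\le\tau$ is added to cache $j$, independently with probability $1/T$. These placements may be infeasible, and they serve only to evaluate marginal gains.

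**Algorithm 3: Arbitrary sizes, with objective $\Gamma\in\{G,G^\circ\}$**

1. For $\tau=0,\dots,T-1$:
   - Draw $M$ independent samples of $Q^\tau$.
   - For each $j$, let $\widetilde h_j$ be the average of $h_{Q,j}$ over the samples $Q$. Let $S_j^{\tau+1}$ be the output of Algorithm 1 on $\widetilde h_j$.
2. Independently for each $j$, choose $\tau\in\{1,\dots,T\}$ uniformly and store $S_j^\tau$ in cache $j$.
3. Extend the result to a maximal placement $P$. Return it with its best lists.

**Lemma 5.** The output is always feasible. In either case of Lemma 4,
$$\mathbb E\,\Gamma(P)\ge(1-1/e)\big(\Gamma(O)-\Lambda\big)-3\eta\,\Gamma(O).$$

*Proof.* Feasibility follows from Lemma 3. Let $v_\tau=\mathbb E\,\Gamma(Q^\tau)$, with the expectation over all random choices, and let $\Delta_\tau=\Gamma(O)-\Lambda-v_\tau\le\Gamma(O)$.

*Sampling.* Condition on the first $\tau$ rounds, and let $\overline h_j$ be the expectation of $h_{Q^\tau,j}$. If $S$ fits in cache $j$, submodularity and the optimality of $O$ give $0\le h_{Q,j}(S)\le h_{\emptyset,j}(S)\le\Gamma(O)$. There are at most $2^n$ such sets. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables yield
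$$\mathbb E\max_S\big(\widetilde h_j(S)-\overline h_j(S)\big)\le\Gamma(O)\sqrt{\frac{n\ln2}{2M}}\le\frac{\eta\,\Gamma(O)}C.$$
Discounting acts term by term, so it commutes with averaging. Apply Lemma 3 with $S^*=O_j$, apply Lemma 4 to each sample, and take expectations over all random choices. This gives
$$\mu_\tau:=\mathbb E\sum_j\overline h_j(S_j^{\tau+1})\ge(1-\eta)\Delta_\tau-\eta\,\Gamma(O).$$

*Progress in one round.* The probability that $S_j^{\tau+1}$ is the only new set added is $T^{-1}(1-1/T)^{C-1}\ge(1-\eta)/T$. These events are disjoint, and $\Gamma$ is monotone. Hence
$$v_{\tau+1}-v_\tau\ge\frac{(1-\eta)\mu_\tau}T\ge\frac{\Delta_\tau-3\eta\,\Gamma(O)}T.$$
The last step uses the bound on $\mu_\tau$ when $\Delta_\tau\ge0$, and $\mu_\tau\ge0$ otherwise.

With $b=(1-3\eta)\Gamma(O)-\Lambda$, this reads $b-v_{\tau+1}\le(1-1/T)(b-v_\tau)$. Since $v_0=0$, we obtain $v_T\ge(1-1/e)b$ when $b\ge0$. The same inequality is trivial when $b<0$.

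*Final selection.* Fix all sets $S_j^\tau$ and the contents of every cache except $j$. Let $h(S)$ be the gain from putting $S$ into the empty cache $j$. This function is subadditive. Adding each $S_j^\tau$ independently with probability $1/T$ therefore gains at most $\frac1T\sum_\tau h(S_j^\tau)$ in expectation. That is exactly the expected gain of the uniform choice in step 2. Replacing the independent choices by the uniform choice, one cache at a time, gives $\mathbb E\,\Gamma(P)\ge v_T$. ∎

**Theorem 2 (Heterogeneous sizes).** Assume nonnegative scores and fix $\varepsilon\in(0,1)$. For arbitrary sizes, capacities, list lengths and numbers of caches, Algorithm 3 with $\Gamma=G$ runs in polynomial time and returns a feasible placement with
$$\mathbb Ef^*(P)\ge\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}+\frac{f^*(\emptyset)}{e^2}.$$
If the list condition also holds, then with $\Gamma=G^\circ$,
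$$\mathbb Ef^*(P)\ge\Big(1-\frac1e+\frac{\alpha}{e^2(1+\alpha)}-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* Write $f_0=f^*(\emptyset)\ge0$, so that $G(O)=\mathrm{OPT}-f_0$. Lemmas 4(a) and 5 give
$$\mathbb Ef^*(P)\ge f_0+\Big(1-\frac1e\Big)\Big(\mathrm{OPT}-f_0-\frac{f_0}e\Big)-4\eta\,\mathrm{OPT}.$$
The coefficient of $f_0$ is $1-(1-1/e)(1+1/e)=1/e^2$, which proves the first bound.

For the second, Lemmas 2, 4(b) and 5 give the same inequality with $B$ in place of $f_0$. We then use $B\ge\frac{\alpha}{1+\alpha}\mathrm{OPT}$. The running time is bounded next. ∎

#### 3) Complexity

Algorithm 2 solves one linear program of polynomial size and performs at most $nC$ pipage steps. Algorithm 3 makes $TC$ calls to Algorithm 1. Each call enumerates $O(n^k)$ sets, and for each set it solves and rounds at most one linear program of polynomial size. The total time is $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length and $1/\varepsilon$. Algorithm 3 thus settles the achievable ratio, while Algorithm 2 is the practical choice for large caches.

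## IV. Performance Limits

We use the following form of Feige's theorem [12], given by Feige, Lovász and Tetali [13]. For all $c_0,\varepsilon>0$, given a set system on a ground set $\Omega$ and an integer $\kappa$, it is NP-hard to distinguish between these cases:

- **YES:** some $\kappa$ sets cover $\Omega$.
- **NO:** for every $\ell\le c_0\kappa$, any $\ell$ sets cover at most a $1-(1-1/\kappa)^\ell+\varepsilon$ fraction of $\Omega$.

Instances with bounded $\kappa$ can be solved by enumeration, so we may assume that $\kappa$ exceeds any given constant. We may also assume that every element lies in some set. Take $c_0=\ln(1/\varepsilon)$, use $(1-1/\kappa)^\ell\ge e^{-\ell/\kappa}-1/\kappa$, and rescale $\varepsilon$. In the NO case, for *every* $\ell\ge0$, the fraction covered by $\ell$ sets is then at most
$$1-e^{-\ell/\kappa}+\varepsilon.\tag{7}$$

Both reductions below measure SQ by cache hits: $s_{u0}=0$, and $s_{uj}=1$ for accessible caches. Since they produce constant gaps, they also rule out randomized algorithms unless NP = RP.

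### A. Matching hardness

**Theorem 3.** Fix a rational $\alpha\in[0,1]$, an integer $N\ge1$ and $\varepsilon>0$. It is NP-hard to approximate the MoSE problem within $1-\frac1{e(1+\alpha)}+\varepsilon$. This holds with nonnegative scores, unit sizes, $\alpha_u=\alpha$ and $N_u=N$ for all users, and equal capacities larger than any prescribed constant.

*Proof.* Take a set system satisfying the dichotomy above, with $\varepsilon/2$ in (7). Index its sets as $F_c$, $c\in\mathbb Z_\lambda$, and construct the following instance.

- For each $b\in\mathbb Z_\lambda$, there is a *bundle* $b$ of $N$ contents.
- For each $j\in\mathbb Z_\lambda$, there is a cache of capacity $\kappa N$.
- For each $(b,x)\in\mathbb Z_\lambda\times\Omega$, there is a user who can access the caches $\{b+c:x\in F_c\}$. Her utilities are 1 on bundle $b$ and 0 elsewhere, and her direct requests are uniform on bundle $b$.

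Let $\beta_u=1$ and $\varphi(r)=\alpha r/N$.

Suppose that a user can fetch $z$ contents of her bundle from caches. Each of them has $V_{ui}=2\alpha/N$. The rest of her bundle has $V_{ui}=\alpha/N$, and all other contents have $V_{ui}\le\alpha/N$. Her contribution to $f^*$ is therefore
$$\alpha+\frac{\alpha z}N+\frac{(1-\alpha)z}N=\alpha+\frac zN.$$

In the YES case, let $I$ index a cover by $\kappa$ sets. Store the bundles $\{j-c:c\in I\}$ in cache $j$. Every user then has $z=N$, so $\mathrm{OPT}=(1+\alpha)|\mathcal U|$.

In the NO case, consider a content of bundle $b$ that is stored in the set $J$ of caches. User $(b,x)$ can fetch it exactly when $x\in\bigcup_{j\in J}F_{j-b}$. By the capacities, the average of $|J|$ over all contents is at most $\kappa$. By (7) and concavity, the average of $z/N$ over users is at most $1-1/e+\varepsilon/2$. Hence $\mathrm{OPT}\le(1+\alpha-1/e+\varepsilon/2)|\mathcal U|$, which gives the claimed gap. ∎

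These instances satisfy the list condition. So Theorem 1 is optimal for equal sizes, and asymptotically optimal as $\delta\to0$. Letting $\alpha\to0$ shows that the constant $1-1/e$ in Theorem 2 is optimal.

### B. The role of sizes and signs

**Theorem 4.** There is a constant $c>0$ such that it is NP-hard to approximate the gain $G$ within $1-1/e-c$, and NP-hard to approximate the MoSE within $1-\frac1{2e}-\frac c2$. This holds with $\alpha_u=N_u=1$, scores in $\{0,1\}$, two content sizes, and the list condition.

*Proof.* Petrank's theorem on bounded three-dimensional matching [14] gives a constant $\xi>0$ with the following property. Given $\nu$ triples on $3q$ vertices, with $q\le\nu\le3q$, it is NP-hard to distinguish whether there are $q$ disjoint triples or at most $(1-\xi)q$.

Reduce one SAT formula both to this problem and to the set system above, with $\varepsilon=\xi/288$ in (7). The two instances are then both YES or both NO. Set $\beta_u=1$ and $\varphi(r)=r$. A user has utility 1 for the contents she *likes* and 0 for the others.

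- For each $\iota\in\{1,\dots,\kappa\}$ and each triple $\tau$, create a cache $(\iota,\tau)$ of capacity $\kappa$.
- For each set $F$, create a *small* content $F$ of size 1, and *large* contents $(b,F)$ of size $\kappa$ for $b=1,\dots,\nu-q$.
- For each $\iota$, each vertex $v$ and each $x\in\Omega$, create a user who can access the caches $(\iota,\tau)$ with $v\in\tau$. She likes the small contents $F$ with $x\in F$.
- For each $b$ and each $x\in\Omega$, create $3\kappa$ users who can access all caches. They like the large contents $(b,F)$ with $x\in F$.

There are $|\mathcal U|=3\kappa\nu|\Omega|$ users. The gain $G(P)$ counts the users who can fetch a liked content from a cache, and $f^*(P)=|\mathcal U|+G(P)$.

*YES case.* For every $\iota$ and every triple $\tau$ of a perfect matching, fill cache $(\iota,\tau)$ with the small contents of a cover. The other $\kappa(\nu-q)$ caches store the large contents of that cover, for every $b$. Then $G=|\mathcal U|$.

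*NO case.* Fix a feasible placement. Call a cache *open* if it holds no large content. Any other cache holds exactly one content. Let $z_{\iota v}$ count the open caches $(\iota,\tau)$ with $v\in\tau$, and let $\ell_b$ count the caches holding a large content with index $b$. Then
$$\sum_{\iota,v}z_{\iota v}+3\sum_b\ell_b=3\kappa\nu.\tag{8}$$
An open cache holds at most $\kappa$ small contents, so (7) gives
$$\frac{G}{|\Omega|}\le\sum_{\iota,v}\big(1-e^{-z_{\iota v}}\big)+3\kappa\sum_b\big(1-e^{-\ell_b/\kappa}\big)+3\kappa\nu\varepsilon.$$
The tangent at $z=1$ gives $1-e^{-z}\le1-2/e+z/e$ for all $z\ge0$. The slack in this inequality is convex, and equals $1-2/e$, $0$ and $e^{-2}$ at $z=0,1,2$. At integers it is therefore at least $|z-1|/8$. Using (8),
$$\frac G{|\Omega|}\le3\kappa\nu\Big(1-\frac1e+\varepsilon\Big)-\frac18\sum_{\iota,v}|z_{\iota v}-1|.\tag{9}$$

Fix $\iota$. Among the triples of the open caches $(\iota,\tau)$, keep those whose three vertices all have $z_{\iota v}=1$. The kept triples are disjoint, so they miss at least $3\xi q$ vertices. A missed vertex either has $z_{\iota v}=0$ or lies in a discarded triple. The number of discarded triples is at most
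$$\sum_{v:\,z_{\iota v}\ge2}z_{\iota v}\le2\sum_v(z_{\iota v}-1)^+.$$
Thus $6\sum_v|z_{\iota v}-1|\ge3\xi q\ge\xi\nu$. Substituting into (9),
$$G\le\Big(1-\frac1e+\varepsilon-\frac\xi{144}\Big)|\mathcal U|=\Big(1-\frac1e-\frac\xi{288}\Big)|\mathcal U|.$$
Both claims follow with $c=\xi/300$. ∎

The second claim shows that the equal-size ratio of Theorem 1 does not extend to arbitrary sizes. The first concerns signs. Replacing $\varphi(r)$ by $r-1$ in the construction gives $f^*=G$ and $f^*(\emptyset)=0$. The greedy analysis and the general methods in Table I require only $f^*(\emptyset)\ge0$. Under that weaker hypothesis, Theorem 2 is false unless P = NP.

## V. Related Work

**Caching networks.** Shanmugam et al. [16] applied submodular maximization and pipage rounding to overlapping caches. Fleischer et al. [8] obtained $1-1/e-\varepsilon$ for separable assignment problems whose single-bin problem has an approximation scheme. Their result covers our problem with arbitrary sizes when all $\alpha_u=0$. With recommendations, the single-cache problem contains maximum coverage, so that hypothesis fails. Pasteris et al. [20] gave $(1-1/e)/4$ for a related placement problem with heterogeneous sizes.

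**Caching and recommendations.** The closest work is [1], from which we take the model and the elimination of the recommendation variables. The submodularity of $f^*$ was also first proved there. Sermpezis et al. [17] and Costantini et al. [19] proved guarantees in the soft cache hit model, which has a different objective. Chatzieleftheriou et al. [18] proposed a heuristic for a joint problem with limits on preference distortion.

**Optimization theory.** The ratio $1-1/e-\varepsilon$ is known for a constant number of knapsack constraints [6], and hence for a constant number of caches. It is also known for many knapsacks when the objective depends only on the union of the packed items [7]. In a cache network, the location of an item matters. Treating a linear component without loss is an idea from Sviridenko, Vondrák and Ward [21], which Yoshida [22] extended to a knapsack constraint. The shifted copies in Theorem 3 are in the spirit of the hardness proof for submodular welfare by Khot et al. [15]. The rounding tools and the greedy framework we use are standard. The new ingredients are the accounting in Lemmas 2 and 4 and the composition in Theorem 4.

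## VI. Conclusion

For nonnegative quality scores, the approximation threshold of the MoSE problem is $1-1/e$, with equal or with arbitrary content sizes. For equal sizes under the list condition, the threshold rises to exactly $1-\frac1{e(1+\alpha)}$. We have not determined the threshold for arbitrary sizes under the list condition and a fixed $\alpha>0$. It is strictly above $1-1/e$, and at $\alpha=1$ it is strictly below the equal-size threshold. It also remains open whether Theorem 2 can be achieved in time polynomial in $1/\varepsilon$.

## References

[1] D. Tsigkari and T. Spyropoulos, "An approximation algorithm for joint caching and recommendations in cache networks," *IEEE Trans. Netw. Service Manag.*, 2022. arXiv:2006.08421.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

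[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

[4] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, 2004.

[5] C. A. Gomez-Uribe and N. Hunt, "The Netflix recommender system: Algorithms, business value, and innovation," *ACM Trans. Manag. Inf. Syst.*, 2016.

[6] A. Kulik, H. Shachnai, and T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, 2013.

[7] Y. Fairstein, A. Kulik, J. Naor, D. Raz, and H. Shachnai, "An almost optimal approximation algorithm for monotone submodular multiple knapsack," arXiv:2004.12224.

[8] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

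[9] Q. Yan, "Mechanism design via correlation gap," in *Proc. SODA*, 2011. arXiv:1008.1843.

[10] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar, "Tight approximation bounds for maximum multi-coverage," in *Proc. IPCO*, 2020. arXiv:1905.00640.

[11] A. A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[13] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, 2004.

[14] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, 1994.

[15] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, 2008.

[16] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

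[17] P. Sermpezis, T. Giannakas, T. Spyropoulos, and L. Vigneri, "Soft cache hits: Improving performance through recommendation and delivery of related content," *IEEE J. Sel. Areas Commun.*, 2018.

[18] L. E. Chatzieleftheriou, M. Karaliopoulos, and I. Koutsopoulos, "Jointly optimizing content caching and recommendations in small cell networks," *IEEE Trans. Mobile Comput.*, 2019.

[19] M. Costantini, T. Spyropoulos, T. Giannakas, and P. Sermpezis, "Approximation guarantees for the joint optimization of caching and recommendation," in *Proc. IEEE ICC*, 2020.

[20] S. Pasteris, S. Wang, M. Herbster, and T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," in *Proc. IEEE INFOCOM*, 2019.

[21] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

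[22] Y. Yoshida, "Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint," arXiv:1607.04527.
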